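# The Reach of the Baseline

Claude

*Autonomous unpublished manuscript*

### Which Norms Keep Combinatorial Robustness Optimization Tractable

Long, Sim and Zhou show that, under the ℓ₁-norm, solving one baseline problem decides whether a combinatorial robustness optimization model can meet its target at a given fragility. We ask which other norms admit such a reduction, when the support is a box and the feasible set is accessible only through a baseline solver. We first prove a representation theorem. Given enough items with certain costs, the least number of baseline calls equals the least number of affine functions whose minimum represents the nonlinear part of the cost. We then classify all symmetric sequence norms. An exact reduction with a sublinear number of calls exists only for ℓ₁. One with polynomially many calls exists precisely when the dual norm depends on a bounded number of largest entries. With polynomially many calls and a fixed target, fragility can be approximated within every factor above one if the norm is equivalent to ℓ₁, and within no constant factor otherwise. For the ℓₚ-norm with p > 1 and N items, the best factor is of order $(N/\log N)^{1-1/p}$, and beating its exponent is NP-hard on a specially constructed class with a polynomially solvable baseline. For these norms we also locate the frontier between relaxing the target and relaxing the fragility.

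*Key words:* robustness optimization, robust satisficing, combinatorial optimization, oracle complexity, symmetric norms

## 1. Introduction

*"With little, one gains; with much, one is confounded (少則得，多則惑)" – Lao Tzu*

A model of uncertainty is much easier to adopt when it can be solved with the algorithm already in use for the deterministic problem. The budgeted uncertainty set owes much of its success to this property. Bertsimas and Sim (2003) reduce its robust counterpart with N items to N + 1 baseline problems, whatever the combinatorial structure, and Lee and Kwon (2014) roughly halve this number. Approximation schemes of the same kind exist for axis-parallel ellipsoids (Nikolova 2010, Poss 2018). Buchheim and Kurtz (2018) survey the area.

Long et al. (2020), building on the globalized model of Ben-Tal et al. (2017), propose *robustness optimization*, now also called robust satisficing. The decision maker fixes a target and minimizes *fragility*, the worst excess over the target per unit of deviation from the baseline. Their framework allows deviation to be measured in any norm. Their result on combinatorial problems (Theorem 6) uses the ℓ₁-norm, for which each step of a bisection on fragility requires only one baseline problem.

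In this paper, we ask how much of that result belongs to robustness optimization and how much to the ℓ₁-norm. To answer, we must account for every algorithm that uses the baseline solver, including those that choose their calls adaptively.

We show that every such algorithm can be replaced by one of the Bertsimas–Sim type. Once the instance may contain enough items without uncertainty, the optimal number of calls is the size of the smallest representation of the nonlinear cost as a minimum of affine functions. This holds for any nonlinear cost and extends to approximate solutions. As a first consequence, the count of Lee and Kwon (2014), expressed in the number of uncertain items, is exactly optimal.

We then apply the theorem to robustness optimization under an arbitrary symmetric norm. A single sequence, which measures how well the dual norm is captured by the largest entries of a vector, determines the degree of the number of calls to within one. For ℓₚ-norms with p > 1, the advantage that robustness optimization enjoys under ℓ₁ is reversed. The robust model has an approximation scheme, while polynomially many calls cannot bring Euclidean fragility within a factor $o(\sqrt{N/\log N})$ of optimal at a fixed target.

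Our work is related to the oracle lower bounds of Lee et al. (2009) for nonlinear optimization over independence systems, and of Buchheim (2020) for robust optimization with discrete, polytopal and general ellipsoidal uncertainty. We borrow from this literature the device of hiding one good solution among many bad ones. Those results give exponential bounds for particular objectives. To our knowledge, neither the exact characterization for arbitrary objectives nor the classification of norms has appeared before. Our upper bounds use familiar tools: enumerating large entries and thresholds, as in minimum-norm optimization (Chakrabarty and Swamy 2019), and weighting two criteria (Marathe et al. 1998). The NP-hardness proof uses the folded codes of Guruswami and Rudra (2008). All proofs are in Appendix A.

**Notation.** We write $[N]=\{1,\dots,N\}$ and $a^+=\max\{a,0\}$. A binary vector $x$ is identified with its support, whose size is $|x|$. The entrywise product is $d\circ x$, and $\mathbf 1_n$ is a vector of $n$ ones. The vector $v^{[t]}$ keeps $t$ entries of $v$ of largest absolute value and sets the rest to zero. The dual of $\|\cdot\|$ is $\|\cdot\|_*$, and $1/p+1/q=1$. Asymptotic constants may depend on the norm and on fixed parameters, but not on $N$ or the instance.

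## 2. Motivating the Question

Consider a nonempty set $\mathcal X\subseteq\{0,1\}^N$, where item $n$ costs $c_n+d_nz_n$ with $c,d\ge0$ and $z\in[0,1]^N$. Item $n$ is *certain* if $d_n=0$. Define

$$
H_r(x)=\max_{z\in[0,1]^N,\ \|z\|\le r}(d\circ x)^\top z,\qquad
G_k(x)=\max_{z\in[0,1]^N}\big\{(d\circ x)^\top z-k\|z\|\big\}.
$$

With a general norm, the three combinatorial models of Long et al. (2020, Section 4.4) read as follows.

| Baseline | Robust | Robustness |
|---|---|---|
| $Z_0=\min c^\top x$ | $\min\ c^\top x+H_r(x)$ | $\kappa^*=\min k$ |
| s.t. $x\in\mathcal X$ | s.t. $x\in\mathcal X$ | s.t. $c^\top x+G_k(x)\le\tau,\ x\in\mathcal X,\ k\ge0$ |

Here $\tau\ge Z_0$ is the target. The fragility of $x$ is the least $k\ge0$ with $c^\top x+G_k(x)\le\tau$, and is infinite if there is none.

Under the ℓ₁-norm,

$$
H_r(x)=\min_{\theta\in\{0,d_1,\dots,d_N\}}\Big\{r\theta+\sum_n(d_n-\theta)^+x_n\Big\},\qquad
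G_k(x)=\sum_n(d_n-k)^+x_n. \tag{1}
$$

These identities underlie the two known reductions. The first function is a minimum of at most $N+1$ affine functions, and the second is linear.

Now take the Euclidean norm and $d=\mathbf 1_N$. Then

$$
H_r(x)=\min\{|x|,\ r\sqrt{|x|}\},\qquad G_k(x)=\big(|x|-k\sqrt{|x|}\big)^+ .
$$

The robust term is concave in the number of items, so it is still the minimum of its tangents. The robustness term is convex in that number, and tangents no longer help. This does not yet prove that the problem is hard. Every binary point is the unique optimum of some linear objective, and an adaptive algorithm might find that objective quickly. The next section determines when it can.

## 3. Envelope-based Reductions

Let $g'\le g$ be functions from $\{0,1\}^M$ to $[0,R]$, where $1\le M\le N$. We apply them to the first $M$ items and regard the other $N-M$ items as certain. The function $g$ expresses the original requirement and $g'$ a relaxed one. Exact solution corresponds to $g'=g$.

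**Definition 1 (Reduction).** A *call* submits $w\in\mathbb R^N$ and receives an arbitrary minimizer of $w^\top x$ over $\mathcal X$. A *reduction* for $(g',g)$ is a deterministic algorithm that knows $g',g,c,\tau$, accesses $\mathcal X$ only through calls, and returns a point of $\mathcal X$. The returned point must satisfy $c^\top x+g'(x)\le\tau$ whenever some point of $\mathcal X$ satisfies $c^\top x+g(x)\le\tau$.

Only calls are counted. They may be adaptive, and their coefficients may have either sign, so a reduction can force items in or out of the solution.

**Definition 2 (Envelope Number).** The envelope number $\operatorname{env}(g',g)$ is the least $K$ for which there are affine functions $\ell_1,\dots,\ell_K$ with

$$
g'(x)\le\min_{j\in[K]}\ell_j(x)\le g(x)\qquad\forall x\in\{0,1\}^M .
$$

It is at most $2^M$, since for each $x$ we may use $g(x)$ plus $R$ times the Hamming distance from $x$.

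**Theorem 1 (Representation of Reductions).**

1. *There is a reduction for $(g',g)$ that makes $\operatorname{env}(g',g)$ nonadaptive calls.*
2. *Let $\epsilon>0$, let $K$ be an integer with $1\le K\le\operatorname{env}(g',g+\epsilon)$, and suppose that*
$$
N\ge M+\big(2\lceil\log_2K\rceil+1\big)\big(\lceil\log_2(2R/\epsilon+2)\rceil+1\big). \tag{2}
$$
*Then there are $c\ge0$ and $\tau$ for which every reduction makes at least $K$ calls on some $\mathcal X$. A randomized reduction that is correct with probability $2/3$ on every $\mathcal X$ needs at least $K/(6M)$ calls in the worst case.*

The deterministic bounds coincide for small $\epsilon$. For a nonempty $T\subseteq\{0,1\}^M$, consider the least $\epsilon$ such that some affine $\ell\ge g'$ satisfies $\ell\le g+\epsilon$ on $T$. This is the value of a linear program in $M+2$ variables. Below the smallest positive such value, $\operatorname{env}(g',g+\epsilon)=\operatorname{env}(g',g)$. If $g$ and $g'$ take rational values of polynomial encoding length, that threshold also has polynomial length. Polynomially many certain items then make the optimal number of calls exactly $\operatorname{env}(g',g)$.

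The certain items are what rule out cleverer algorithms. In the proof, they offer many ways to spend the part of the target that the uncertain items leave over. A call must either test these ways one at a time or price that remainder linearly, and a linear price yields an affine function above $g'$.

### 3.1. The robust optimization model

We first apply the theorem to the robust model, which serves as our benchmark.

**Corollary 1.**

1. *Under the ℓ₁-norm with $M$ uncertain items and integer radius $r\in[M]$, the worst-case number of calls needed to solve the robust model exactly is $\lceil(M-r)/2\rceil+1$, provided there are at least $A\log^2(2M)$ certain items. Here $A$ is an absolute constant.*
2. *Under the Euclidean norm, solving the robust model exactly requires $2^{\Omega(\sqrt N)}$ calls.*

The upper bound in the first part is due to Lee and Kwon (2014). The matching lower bound shows that the advantage observed by Long et al. (2020) is intrinsic. Testing a target at a given radius can take linearly many calls, whereas testing it at a given fragility takes one.

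The difficulty in the second part disappears if the radius may shrink slightly. The following is a variant of the known approximation schemes (Nikolova 2010, Poss 2018), recorded for comparison.

**Proposition 1.** *Let the norm be ℓₚ with $1<p<\infty$, let $r>0$ and $\beta>1$, and let $d\ne0$ have smallest positive entry $d_{\min}$. Then*

$$
\operatorname{env}(H_{r/\beta},H_r)\le 2+\Big\lceil\frac{\log(p\|d\|_1/d_{\min})}{p\log\beta}\Big\rceil .
$$

*For $p=\infty$, the function $H_r$ is linear.*

## 4. Combinatorial Robustness Optimization under General Norms

A *symmetric norm* is a norm on finitely supported real sequences that is invariant under permutations and sign changes. We normalize it so that unit coordinate vectors have norm one, and restrict it to $\mathbb R^N$ for a problem with $N$ items. Such a norm is monotone in the absolute values of the entries, and its dual is again a normalized symmetric norm.

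For $\beta\ge1$, let $C(N,\beta)$ be the least number of calls with which a reduction for $(G_{\beta k},G_k)$ can be carried out, in the worst case over all $c,d,\tau,k$ with $N$ items. The task is thus to return a solution of fragility at most $\beta k$ whenever $\kappa^*\le k$, at the original target.

Any $\beta$-approximation algorithm performs this task. Conversely, bisection over $k\in[0,\|d\|_1]$ finds a solution of fragility at most $\beta(\kappa^*+\epsilon)$ by performing it $O(\log(2+\|d\|_1/\epsilon))$ times. Identity (1) says that $C(N,1)=1$ for the ℓ₁-norm.

**Proposition 2 (Threshold Representation).** *For a symmetric norm,*

$$
G_k(x)=\min\{\ell_v(x)\mid v\ge0,\ \|v\|_*\le k\},\qquad\text{where}\quad \ell_v(x)=\sum_n(d_n-v_n)^+x_n .
$$

Each $\ell_v$ is the robustness term of a weighted ℓ₁ penalty. All the reductions in this section are built from this representation, and they submit only nonnegative costs.

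### 4.1. Symmetric norms

For an integer $t\ge1$, define

$$
\beta_t=\sup_{v\ne0}\frac{\|v\|_*}{\|v^{[t]}\|_*}\in[1,\infty],
$$

where $v$ ranges over all finitely supported sequences. This nonincreasing sequence depends only on the norm.

**Theorem 2.** *Fix a symmetric norm, a finite $\beta\ge1$ and an integer $t\ge1$. As $N\to\infty$,*

$$
C(N,\beta)=
\begin{cases}
\Omega(N^{t}) & \text{if }\beta<\beta_t,\\
O(N^{t}) & \text{if }\beta=\beta_t,\\
O(N^{t-1}) & \text{if }\beta>\beta_t.
\end{cases}
$$

*In particular, $C(N,\beta)=\Theta(N^t)$ whenever $\beta_{t+1}<\beta<\beta_t$.*

When $\beta$ is itself one of the thresholds, our bounds leave a gap of a factor $N$. This does not affect the following classification.

**Corollary 2 (Classification of Norms).** *For a symmetric norm:*

1. *$C(N,1)=o(N)$ if and only if the norm is ℓ₁.*
2. *$C(N,1)$ is polynomially bounded if and only if there is a $t$ with $\|v\|_*=\|v^{[t]}\|_*$ for all $v$.*
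3. *If $\|z\|_1\le\Lambda\|z\|$ for some constant $\Lambda$ and all $z$, then $C(N,\beta)$ is polynomially bounded for every fixed $\beta>1$. Otherwise it is polynomially bounded for no fixed $\beta$.*

Hence no symmetric norm has a constant-factor reduction without also having an approximation scheme. The table gives an example of each class, where $\Gamma\ge2$ is a fixed integer.

| Norm | $\beta_t$ | Calls for $\beta=1$ | Calls for fixed $\beta>1$ |
|---|---|---|---|
| $\lVert z\rVert_1$ | $1$ | one | one |
| $\max\{\lVert z\rVert_\infty,\lVert z\rVert_1/\Gamma\}$ | $\max\{1,\Gamma/t\}$ | $\Omega(N^{\Gamma-1})$ and $O(N^\Gamma)$ | polynomial |
| $(\lVert z\rVert_1+\lVert z\rVert_2)/2$ | above $1$, tending to $1$ | superpolynomial | polynomial |
| $\lVert z\rVert_p,\ p>1$ | $\infty$ | superpolynomial | superpolynomial |

In the third row, $\beta_t>1$ because $\|\mathbf 1_n\|_*=2n/(n+\sqrt n)$ is strictly increasing.

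The second norm has the budgeted uncertainty set as its unit ball, and its dual sums the $\Gamma$ largest absolute entries. Its robust model takes at most $N+1$ calls at every radius. Its robustness model takes $\Theta(N^{\lfloor\Gamma/\beta\rfloor})$ calls whenever $\Gamma/\beta$ is not an integer.

### 4.2. The ℓₚ-norms

For these norms we determine, up to constants, the accuracy that a given number of calls can buy.

**Theorem 3.** *Let the norm be ℓₚ with $1<p\le\infty$, and let $N\ge2$. There is a constant $A$, depending only on $p$, such that for integers $t$,*

$$
\begin{aligned}
C\big(N,(4N/t)^{1/q}\big)&\le4^t &&\text{if }1\le t\le N,\\
C\big(N,(N/(8t))^{1/q}\big)&\ge2^t &&\text{if }1\le t\le N/(A\log N).
\end{aligned}
$$

*In particular, for each fixed $a>0$, the best factor attainable with $N^a$ calls is $\Theta\big((N/\log N)^{1-1/p}\big)$.*

Simply replacing the norm by ℓ₁ attains the factor $N^{1-1/p}$ with one call. No polynomial number of calls improves on this by more than a logarithmic factor. In the instances behind the lower bound, all positive deviations are equal. By Proposition 1, the robust model on the same data is solved to within any fixed relative loss of radius with $O(\log N)$ calls.

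### 4.3. Polynomially solvable baselines

One might hope to escape Theorem 3 by inspecting the feasible set directly. In general this does not help.

**Theorem 4.** *Fix $1<p\le\infty$ and $0<\eta<1-1/p$. There is a class of succinctly described sets $\mathcal X$ over which every rational linear objective can be minimized in polynomial time, but on which it is NP-hard to approximate $\kappa^*$ under the ℓₚ-norm within the factor $N^{1-1/p-\eta}$.*

Thus, unless P = NP, ℓ₁ is the only ℓₚ-norm for which a polynomially solvable baseline always yields a polynomially solvable robustness model. The class is constructed for the proof. The theorem does not exclude better algorithms for particular structures such as paths or trees.

### 4.4. Relaxing the target

So far the target has been fixed. Suppose now that $\tau>0$ and that the decision maker will accept a somewhat higher target. An *$(\alpha,\beta)$-reduction* must return a point of $\mathcal X$, and this point must satisfy $c^\top x+G_{\beta k}(x)\le\alpha\tau$ whenever $\kappa^*\le k$ at target $\tau$.

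**Theorem 5.** *Let the norm be ℓₚ with $1<p\le\infty$, and fix $\alpha,\beta\ge1$.*

1. *If $1/\alpha+1/\beta^q<1$, there is an $(\alpha,\beta)$-reduction with $O(\log N)$ calls.*
2. *If $1/\alpha+1/\beta^q>1$, every deterministic $(\alpha,\beta)$-reduction needs $2^{\Omega(N)}$ calls in the worst case.*

For the Euclidean norm, conceding a fraction $\epsilon$ of the target therefore buys any fragility factor above $\sqrt{1+1/\epsilon}$. Any smaller factor takes exponentially many calls. We do not settle the case of equality.

## A. Proof of Results

The oracle lower bounds share one observation. Let $\mathcal B$ be a nonempty set of points that violate the relaxed requirement, and run a reduction on $\mathcal X=\mathcal B$. Say that a call $w$ *exposes* a point $\xi$ if

$$
w^\top\xi<\min_{\xi'\in\mathcal B}w^\top\xi' .
$$

Every point $\xi$ that meets the original requirement must be exposed by some call of this run. Otherwise the same answers would be valid for $\mathcal B\cup\{\xi\}$, and the reduction would wrongly return a point of $\mathcal B$ on that set. Items that a construction does not use are fixed to zero.

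**Proof of Theorem 1.** For the first part, minimize $c^\top x+\ell_j(x)$ for each function of a smallest envelope, and return the point with the smallest value. If some point has $c^\top x+g(x)\le\tau$, this value is at most $\tau$. Since $\ell_j\ge g'$, the returned point meets the relaxed requirement.

We prove the second part in three steps. By scaling, assume $\epsilon=2$. Put $m=\lceil\log_2K\rceil$, $J=\lceil\log_2(R+2)\rceil$ and $\hat g=\lceil g\rceil$, so that $0\le\hat g\le2^J-1$.

*Step 1: the instance.* Write points as $(x,y)$, where $x\in\{0,1\}^M$ has zero baseline cost. The certain items $y$ form blocks $l=0,\dots,J$. Block $l$ has $2m+1$ items, each of cost $2^l$. Let $c(y)$ be the cost of $y$, and set

$$
\tau=m(2^{J+1}-1)+2^J-1,\qquad \mathcal B=\{(x,y)\mid c(y)+g'(x)>\tau\}.
$$

The set $\mathcal B$ contains every point that uses all the certain items.

For each $x$, expand

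$$
2^J-1-\hat g(x)=\sum_{l<J}2^lu_l(x),\qquad u_l(x)\in\{0,1\},
$$

and put $u_J(x)=0$. Choose $K$ *hidden points* $(x,y)$ that take $m+u_l(x)$ items from each block $l$, such that any two of them differ in every block. This is possible because $\binom{2m+1}{m}=\binom{2m+1}{m+1}\ge2^m\ge K$. Each hidden point has $c(y)=\tau-\hat g(x)$, so it meets the original requirement.

If $K\ge2$, then $g'$ is not identically zero. As some $y$ costs exactly $\tau$, the set $\mathcal B$ then contains a point of baseline cost $\tau$. The instance therefore respects the convention $\tau\ge Z_0$.

*Step 2: each call yields an affine function.* Fix a call $w$, and let $T$ be the set of those $x$ for which $w$ exposes at least two hidden points. We claim that some affine $\ell$ satisfies $\ell\ge g'$ everywhere and $\ell\le g+2$ on $T$.

Suppose not. By Farkas' lemma, there are random vectors $\tilde x\in T$ and $\tilde x'\in\{0,1\}^M$, which we take to be independent, with

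$$
\mathbb E[\tilde x']=\mathbb E[\tilde x],\qquad \mathbb E[g'(\tilde x')]>\mathbb E[g(\tilde x)]+2 .
$$

We will construct a random point of $\mathcal B$ whose mean is an average of exposed points.

The integer $\tilde\sigma=\hat g(\tilde x)+1-\lceil g'(\tilde x')\rceil$ has negative mean and satisfies $|\tilde\sigma|\le2^J$. Replace it by $2^J$ on an independent event whose probability makes the mean zero. This can only increase it, so

$$
\tilde\sigma-\hat g(\tilde x)+g'(\tilde x')>0\quad\text{always.} \tag{3}
$$

Next we expand $\tilde\sigma$ in signed binary digits. Put $\sigma_0=\tilde\sigma$. For $l<J$, let $\Delta_l=0$ if $\sigma_l$ is even, and let $\Delta_l=\pm1$ by a fresh fair coin otherwise. Put $\sigma_{l+1}=(\sigma_l-\Delta_l)/2$, and finally $\Delta_J=\sigma_J$. By induction, $|\sigma_l|\le2^{J-l}$. Hence every $\Delta_l$ lies in $\{-1,0,1\}$, and

$$
\tilde\sigma=\sum_{l\le J}2^l\Delta_l,\qquad \mathbb E[\Delta_l\mid\tilde x]=0\ \ (l<J),\qquad \mathbb E[\Delta_J]=0. \tag{4}
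$$

For each $x\in T$, fix two exposed hidden points and let $(x,\bar y(x))$ be their midpoint. In block $l$ they select distinct sets of equal size. Their symmetric difference $D$ therefore has even size at least two. For $\Delta\in\{-1,0,1\}$, let $Y(x,l,\Delta)$ consist of the intersection of the two sets and a uniformly random subset of $D$ of size $|D|/2+\Delta$. This set has $m+u_l(x)+\Delta$ items. Its mean is block $l$ of $\bar y(x)$, plus $\Delta/|D|$ on each coordinate of $D$.

Let $\tilde x''$ be a copy of $\tilde x$, independent of everything so far. Define $\tilde y'$ by using $Y(\tilde x,l,\Delta_l)$ in each block $l<J$, and $Y(\tilde x'',J,\Delta_J)$ in block $J$.

Since $u_J$ vanishes identically, $c(\tilde y')=\tau-\hat g(\tilde x)+\tilde\sigma$. By (3), $(\tilde x',\tilde y')\in\mathcal B$ always. By (4) and the independence of $\tilde x''$ from $\Delta_J$, the correction in every block has mean zero. Thus

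$$
\mathbb E[(\tilde x',\tilde y')]=\mathbb E[(\tilde x,\bar y(\tilde x))].
$$

The left side is an average of points of $\mathcal B$, and the right side is an average of points exposed by $w$. Taking inner products with $w$ gives a contradiction, which proves the claim.

*Step 3: counting.* Suppose the run on $\mathcal B$ makes $Q<K$ calls. All hidden points are exposed, so for every $x$ some call exposes two of its $K$ hidden points. The affine functions from Step 2 then give $\operatorname{env}(g',g+2)\le Q<K$, a contradiction.

Now consider a randomized reduction with at most $Q\le K/6$ calls. Its runs on $\mathcal B$ and on $\mathcal B\cup\{\xi\}$ can be coupled to agree until $\xi$ is exposed. Hence the run on $\mathcal B$ exposes each hidden point with probability at least $1/3$. For a given $x$, it therefore exposes more than $Q$ hidden points with probability at least $1/6$, and then some call exposes two. Since $2^M(5/6)^{4M}<1$, some collection of $4M$ runs achieves this for every $x$. Step 2 gives $K\le4MQ$. In all cases $Q\ge K/(6M)$. ∎

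**Proof of Corollary 1.** Suppose four binary points satisfy

$$
x^1+x^2=x^3+x^4,\qquad g(x^3)+g(x^4)>g(x^1)+g(x^2)+2\epsilon. \tag{5}
$$

Then no affine $\ell\ge g$ can be at most $g+\epsilon$ at both $x^1$ and $x^2$.

For the first part, sort $d_1\ge\dots\ge d_M$. The affine function in (1) is exact at $x$ when $\theta$ lies between the $r$th and $(r+1)$th largest entries of $d\circ x$, padded with zeros. The values $0,d_{r+1},d_{r+3},\dots$ always include such a $\theta$. There are $\lceil(M-r)/2\rceil+1$ of them, which is the bound of Lee and Kwon (2014).

For the lower bound, take $g=H_r$ and $d_n=M+1-n$ for $n\le M+1$. Consider the sets

$$
x^i=[r-1]\cup\big(\{i,i+1\}\cap[M]\big),\qquad i=r,r+2,\dots,\quad i\le M+1.
$$

There are $\lceil(M-r)/2\rceil+1$ of them. For $i<j$, replace the pairs $\{i,i+1\},\{j,j+1\}$ by $\{i,j\},\{i+1,j+1\}$, again dropping indices above $M$. The sum of the two values of $g$ rises by $d_{i+1}-d_j\ge1$. So (5) holds with $\epsilon=1/3$, and Theorem 1 applies with $R\le M^2$.

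For the second part, take $r=1$, so that $g(x)=\|d\circ x\|_2$. Use $m$ pairs of items, where both items of pair $l$ have deviation $2^l$. The $2^m$ unions of whole pairs have distinct integer values of $g^2$, all at most $W=4^{m+1}$. Given two such unions with values $a\ne b$, share each pair on which they differ equally between them. The sum of the values of $g$ rises by

$$
\sqrt{2(a+b)}-\sqrt a-\sqrt b=\frac{(\sqrt a-\sqrt b)^2}{\sqrt{2(a+b)}+\sqrt a+\sqrt b}\ge\frac1{16W^{3/2}} .
$$

Thus $\operatorname{env}(g,g+\epsilon)\ge2^m$ for some $\epsilon=2^{-O(m)}$, and (2) holds with $N=O(m^2)$. ∎

**Proof of Proposition 1.** For $r\le1$ we have $H_r=rH_1$, so we may assume $r\ge1$. Lagrangian duality gives

$$
H_r(x)=\min_{\lambda\ge0}\Big\{\lambda r^p+\sum_n\chi_n(\lambda)x_n\Big\},\qquad \chi_n(\lambda)=\max_{0\le\zeta\le1}\{d_n\zeta-\lambda\zeta^p\}.
$$

The objective is affine in $\lambda$ on $[0,d_{\min}/p]$, and any $\lambda>\|d\|_1$ is worse than $\lambda=0$. So some minimizer is zero or lies in $[d_{\min}/p,\|d\|_1]$.

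Round a positive minimizer up to a geometric grid of ratio $\beta^p$ starting at $d_{\min}/p$, and leave a zero minimizer unchanged. Call the result $\lambda'$. The affine function $\lambda'(r/\beta)^p+\sum_n\chi_n(\lambda')x_n$ is at least $H_{r/\beta}$ everywhere. It is at most $H_r$ at the given $x$, because each $\chi_n$ is nonincreasing. Counting grid points gives the bound. For $p=\infty$, we have $H_r(x)=\min\{1,r\}\,d^\top x$. ∎

**Proof of Proposition 2.** For $z\ge0$, $k\|z\|$ is the maximum of $v^\top z$ over $v\ge0$ with $\|v\|_*\le k$. Substitute this into $G_k$ and exchange maximum and minimum by the minimax theorem. The maximum over $z\in[0,1]^N$ is $\sum_n(d_nx_n-v_n)^+$, which equals $\ell_v(x)$ for binary $x$. ∎

The function $G_0$ is linear, and otherwise we can rescale the data. We therefore take $k=1$ in the proofs of Theorems 2, 3 and 5. By Proposition 2, $G_1(x)=0$ whenever $\|d\circ x\|_*\le1$. Every $z\ge0$ with $\|z\|=1$ lies in the unit box, so we also have

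$$
G_\beta(x)\ge\big(\|d\circ x\|_*-\beta\big)^+. \tag{6}
$$

**Lemma 1.** *Let $\epsilon>0$, and let $\ell$ be affine with $\ell\ge G_\beta$ on $\{0,1\}^M$. Let $S$ be the union of a nonempty family of sets $x$ with $\ell(x)\le\epsilon$. Then $\|d\circ S\|_*\le\beta+(M+1)\epsilon$.*

*Proof.* Each $n\in S$ belongs to some member $x$ of the family. Since $\ell\ge0$, the coefficient of item $n$ is $\ell(x)-\ell(x\setminus\{n\})\le\epsilon$. Start from one member and add the remaining items of $S$. This gives $\ell(S)\le(M+1)\epsilon$, and (6) completes the proof. ∎

**Proof of Theorem 2.** *The case $\beta<\beta_t$.* Choose $a_1\ge\dots\ge a_s>0$ with $\|a^{[t]}\|_*=1$ and $\|a\|_*>\beta$. Necessarily $s>t$. Create $t$ pools of $m=\lfloor N/(2t)\rfloor$ items, where each item of pool $i$ has deviation $a_i$. Put $M=mt$ and

$$
\epsilon=\frac{\|a\|_*-\beta}{2(M+1)} .
$$

A *transversal* takes one item from each pool. All $m^t$ transversals have $G_1=0$.

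Suppose an affine $\ell\ge G_\beta$ is at most $\epsilon$ on some transversals, with union $S$. If $|S|\ge s$, then $S$ contains a transversal and $s-t$ further items of deviation at least $a_t$. This gives $\|d\circ S\|_*\ge\|a\|_*$, contrary to Lemma 1. Hence $|S|<s$, and $\ell$ serves at most $s^t$ transversals. It follows that

$$
\operatorname{env}(G_\beta,G_1+\epsilon)\ge(m/s)^t .
$$

Apply Theorem 1 with $K=\lceil(m/s)^t\rceil$ and $R=\|d\|_1\le N$. Condition (2) asks for $O(\log^2N)$ certain items, and at least $N/2$ are available.

*A common step for the upper bounds.* Assume $\beta_t<\infty$ and $N\ge t$. The set

$$
\mathcal V=\{v\in\mathbb R_+^N\mid\|v^{[t]}\|_*\le1\}
$$

is compact and convex, because $\|v^{[t]}\|_*$ is the largest dual norm of a restriction of $v$ to $t$ coordinates. By Proposition 2 and the definition of $\beta_t$,

$$
G_{\beta_t}\le\min_{v\in\mathcal V}\ell_v\le G_1. \tag{7}
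$$

Fix $x$ and a minimizer $v\in\mathcal V$. Let $I$ index its $t-1$ largest entries, and raise all other entries to its $t$th largest entry $\mu$. The vector stays in $\mathcal V$, and $\ell_v(x)$ does not increase. So some minimizer has the form

$$
v_n\ge\mu\ \ (n\in I),\qquad v_n=\mu\ \ (n\notin I),\qquad |I|=t-1. \tag{8}
$$

*The case $\beta>\beta_t$.* The entries in (8) lie in $[0,1]$. Round them up to multiples of $\eta=(\beta-\beta_t)/(t\beta_t)$. This does not increase $\ell_v$. It raises the dual norm by at most $\eta\|\mathbf 1_N\|_*\le\eta t\beta_t$, so the rounded vector has dual norm at most $\beta$. There are at most $\binom N{t-1}(1/\eta+2)^t$ such vectors. Their functions $\ell_v$ form an envelope for $(G_\beta,G_1)$.

*The case $\beta=\beta_t$.* Fix $I$ and the restriction $x_I$. For each feasible $\mu$, let $F(\mu)$ be the minimum of $\sum_{n\in I}(d_n-v_n)^+x_n$ over $v\in\mathcal V$ of the form (8), and fix a minimizer $v(\mu)$. The function $F$ is convex and depends on $x$ only through $x_I$. It remains to minimize

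$$
F(\mu)+\sum_{n\notin I}(d_n-\mu)^+x_n .
$$

Let $\mu^*$ be the largest minimizer, which exists by compactness. If $\mu^*$ is not one of the $d_n$, the sum is affine near $\mu^*$, with slope $-j$ for some $j\in\{0,\dots,N\}$. By convexity, $\mu^*$ is then the largest minimizer of $F(\mu)-j\mu$.

Hence there are at most $2N+1$ candidates for $\mu^*$ for each pair $(I,x_I)$. The minimum in (7) is therefore always attained within a fixed list of at most $\binom N{t-1}2^{t-1}(2N+1)$ vectors. Theorem 1 completes both upper bounds. ∎

**Proof of Corollary 2.** We have $\beta_1=1$ exactly when the dual norm is ℓ∞. The first part follows from (1) and Theorem 2. The second part is Theorem 2 with $\beta=1$.

For the third part, the best constant $\Lambda$ is $\sup_n\|\mathbf 1_n\|_*$. If it is infinite, then $\beta_t\ge\sup_n\|\mathbf 1_n\|_*/\|\mathbf 1_t\|_*=\infty$ for every $t$, and Theorem 2 applies.

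If $\Lambda$ is finite, it suffices to show that $\beta_t\to1$. Suppose instead that $\beta_t>\beta>1$ for all $t$. Choose nonnegative, nonincreasing, finitely supported sequences $v^t$ with

$$
\|v^t\|_*=1,\qquad\|(v^t)^{[t]}\|_*\le1/\beta .
$$

Their entries lie in $[0,1]$, so a subsequence converges coordinatewise to a nonincreasing sequence $v$. Every finite initial segment of $v$ has dual norm at most $1/\beta$.

Given $\eta>0$, choose $n_0$ with $v_{n_0}\le\inf_nv_n+\eta$. For large $t$ in the subsequence, $v^t_n\le v_n+\eta$ for all $n\le n_0$. For $n>n_0$ we then have $v^t_n\le v^t_{n_0}\le v_n+2\eta$. Since $v^t$ is finitely supported,

$$
1=\|v^t\|_*\le1/\beta+2\eta\Lambda .
$$

This is false for small $\eta$. ∎

**Proof of Theorem 3.** For the upper bound, divide the items into $t$ groups of size at most $\lceil N/t\rceil$. Given $v\ge0$ with $\|v\|_q\le1$, let $m_i$ be the integer part of $t\sum_nv_n^q$, where the sum runs over group $i$. Then $\sum_im_i\le t$, so there are at most $\binom{2t}t\le4^t$ possible vectors $m$.

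Set $v'_n=((m_i+1)/t)^{1/q}$ throughout group $i$. Then $v'\ge v$ and

$$
\|v'\|_q^q\le2\lceil N/t\rceil\le4N/t .
$$

By Proposition 2, the functions $\ell_{v'}$ form the required envelope.

For the lower bound, take $A$ large enough that the hypothesis forces $N\ge16$ and $\beta=(N/(8t))^{1/q}\ge1$. Put $s=\lfloor N/4\rfloor\ge N/5$, and use $M=2s$ items of deviation $t^{-1/q}$. Every set of $t$ items has $G_1=0$. Let $\epsilon=1/(3q(N+1))$. Then

$$
(s/t)^{1/q}-\beta\ge(8/5)^{1/q}-1>\frac1{3q}\ge(M+1)\epsilon .
$$

By Lemma 1, the $t$-sets on which an affine $\ell\ge G_\beta$ is at most $\epsilon$ have a union of fewer than $s$ items. Therefore

$$
\operatorname{env}(G_\beta,G_1+\epsilon)\ge\binom{2s}t\Big/\binom st\ge2^t .
$$

With $K=2^t$ and $R\le N$, condition (2) asks for $O(t\log N)$ certain items. This is at most $N/2$ when $A$ is large. The last assertion follows by taking $t$ proportional to $\log N$ in both bounds. ∎

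**Proof of Theorem 4.** We use two published facts.

- If $\gamma$ generates the multiplicative group of the prime field $\mathbb F_t$, then $E(T)=T^{t-1}-\gamma$ is irreducible, and $f(\gamma T)\equiv f(T)^t\pmod E$ for every $f\in\mathbb F_t[T]$ (Guruswami and Rudra 2008).
- The roots of a nonzero univariate polynomial over a finite field can be found deterministically in time polynomial in its degree, the characteristic and the extension degree (Berlekamp 1970).

*The instance.* Fix an integer $m\ge2$. Take a Boolean formula in $s$ variables, where $s$ may be assumed large. Put $h=s^m$ and $L=h^{m+1}$. Choose a prime $t$ with $(ms+1)h<t\le2(ms+1)h$, and a generator $\gamma$. For large $s$ we have $t<L$.

The uncertain items are the points of $\mathbb F_t^{m+1}$, each with baseline cost $0$ and deviation $1$. The certain items form one block of size $2L$ for each of the $2s$ literals. Each costs $1/(2sL)$, and $\tau=1$.

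For an assignment $\omega\in\{0,1\}^s$, put $f_\omega(T)=\sum_i\omega_iT^{i-1}$ and

$$
x(\omega)=\big\{\big(u,f_\omega(u),f_\omega(\gamma u),\dots,f_\omega(\gamma^{m-1}u)\big)\ \big|\ u\in\mathbb F_t\big\}.
$$

Let $y(\omega)$ be the union of the blocks of the true literals. Thus $|x(\omega)|=t$ and $|y(\omega)|=2sL$. Define

$$
\begin{aligned}
\mathcal B&=\{(x,y)\mid |x|\ge L\ \text{ or }\ |y|>2sL\},\\
\mathcal X&=\mathcal B\cup\{(x(\omega),y(\omega))\mid\omega\text{ satisfies the formula}\}.
\end{aligned}
$$

*The gap.* A satisfying assignment gives fragility $t^{1/q}$. A point with $|y|>2sL$ has infinite fragility. For a point with $|x|\ge L$, let $z$ be the indicator of $L$ of its uncertain items. This shows that its fragility is at least $(L-1)/L^{1/p}\ge L^{1/q}/2$.

We have $N=\Theta(s^{(m+1)^2})$ and $L/t=\Theta(s^{m^2-1})$. The gap between the two bounds is therefore $\Omega\big(N^{(m-1)/((m+1)q)}\big)$. For a large fixed $m$ and large $s$, it exceeds $N^{1/q-\eta}$.

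*The baseline is polynomially solvable.* Let $a$ and $b$ be the weights of the uncertain and certain items. Minimization over $\mathcal B$ is done by sorting. It suffices to compute in polynomial time a list containing every assignment $\omega$ whose point $(x,y)$ is strictly cheaper than all of $\mathcal B$. We can then test the listed assignments against the formula and compare weights.

For such a point, let $b_0$ be the least weight of a certain item outside $y$. Adding that item and deleting any $n\in x$ gives a point of $\mathcal B$. Hence

$$
x\subseteq S:=\{n\mid a_n<b_0\}.
$$

Let $Y$ consist of the $2sL$ cheapest certain items, with ties broken in a fixed way.

If $|y\setminus Y|<L$, then also $|Y\setminus y|<L$. A literal is then true exactly when more than half of its block lies in $Y$. This case contributes at most one assignment to the list.

Suppose instead that $|y\setminus Y|\ge L$. Every item of $y\setminus Y$ has weight at least $b_0$, because $Y\setminus y$ is nonempty. If $|S|\ge L$, we could exchange $L-t$ items of $y\setminus Y$ for $L-t$ items of $S\setminus x$. The result would be a cheaper point of $\mathcal B$. Hence $|S|<L$, and $x$ lies within the $L-1$ cheapest uncertain items.

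We recover $\omega$ from this set by the method of Guruswami and Rudra (2008). There are $L$ monomials in $T,U_1,\dots,U_m$ with all individual degrees below $h$. By linear algebra, we find a nonzero combination $P$ of them that vanishes on the $L-1$ cheapest items. The polynomial

$$
P\big(T,f_\omega(T),f_\omega(\gamma T),\dots,f_\omega(\gamma^{m-1}T)\big)
$$

has degree below $(ms+1)h<t$ and vanishes on $\mathbb F_t$, so it is zero. Consequently, $f_\omega$ is a root of

$$
P\big(T,U,U^t,\dots,U^{t^{m-1}}\big),
$$

regarded as a polynomial in $U$ over the field $\mathbb F_t[T]/(E)$.

This polynomial is nonzero. Since $h<t$, distinct monomials in $U_1,\dots,U_m$ give distinct powers of $U$, and their coefficients have degree below $t-1$. Its degree is less than $t^m$, so we can list its roots in polynomial time. Each root determines at most one $\omega$, because $\deg f_\omega<t-1$. ∎

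**Proof of Theorem 5.** *The reduction.* Suppose $c^\top x^*+G_1(x^*)\le\tau$, and put $e=d\circ x^*$. In Proposition 2, choose a minimizer $v\le e$. Choose $\theta\ge0$ so that $v'_n=\min\{e_n,\theta\}$ has the same sum as $v$. By convexity,

$$
\sum_n\big(v_n^q-(v'_n)^q\big)\ge q\sum_n(v'_n)^{q-1}(v_n-v'_n)\ge q\theta^{q-1}\sum_n(v_n-v'_n)=0 .
$$

The second inequality holds because $v_n\le v'_n$ wherever $v'_n<\theta$. For $q=1$ the conclusion is immediate.

Define the linear functions

$$
A_\theta(x)=c^\top x+\sum_n(d_n-\theta)^+x_n,\qquad B_\theta(x)=\sum_n\min\{d_n,\theta\}^qx_n .
$$

We have shown that $A_\theta(x^*)\le\tau$ and $B_\theta(x^*)\le1$. We may assume $N^{-1/q}\le\theta\le1$. A smaller $\theta$ can be raised to $N^{-1/q}$ without violating either inequality. If $\theta>1$, all items of $x^*$ have $d_n\le1$, so $\theta$ can be lowered to $1$.

Choose $\eta>0$ with $1/\alpha+(1+\eta)^q/\beta^q\le1$. Cover $[N^{-1/q},1]$ by a geometric grid of ratio $1+\eta$. For each of its $O(\log N)$ points $\theta'$, use one call to minimize

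$$
\frac{A_{\theta'}(x)}{\alpha\tau}+\frac{B_{\theta'}(x)}{\beta^q}.
$$

At the first grid point $\theta'\ge\theta$, the value of $x^*$ is at most one. So some call returns an $x$ with $A_{\theta'}(x)\le\alpha\tau$ and $B_{\theta'}(x)\le\beta^q$. Proposition 2, with $v_n=\min\{d_n,\theta'\}x_n$, gives $c^\top x+G_\beta(x)\le\alpha\tau$.

*The lower bound.* Choose $\rho_1,\rho_2,\delta>0$ with

$$
\rho_1+\rho_2=1,\qquad(\rho_1+\delta)\beta^q<1-\delta,\qquad(\rho_2+\delta)\alpha<1-\delta .
$$

Choose $\tau>0$ with $\alpha\tau<\big((1-\delta)/(\rho_1+\delta)\big)^{1/q}-\beta$. Let $m=\lfloor N/2\rfloor$. Take $m$ uncertain items $x$, with zero baseline cost and deviation $((\rho_1+\delta)m)^{-1/q}$. Take $m$ certain items $y$, each of cost $\tau/((\rho_2+\delta)m)$.

Let $\mathcal B$ consist of the points with $|x|\ge(1-\delta)m$ or $|y|\ge(1-\delta)m$. By (6) and the choice of constants, all of them violate the relaxed requirement.

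Draw a random point $\tilde\xi$ with independent coordinates. Include each uncertain item with probability $\rho_1$ and each certain item with probability $\rho_2$. With probability tending to one, $|x|\le(\rho_1+\delta)m$ and $|y|\le(\rho_2+\delta)m$. The point then meets the original requirement and must be exposed. It therefore suffices to show that any fixed call $w$ exposes $\tilde\xi$ with probability $e^{-\Omega(m)}$.

Let $D$ index the $\lfloor\delta m\rfloor$ largest values of $|w_n|$, and let $\lambda$ be the smallest of them. For $n\in D$, let $\xi^0_n\in\{0,1\}$ minimize $w_n\xi_n$. Overwrite the coordinates in $D$ of the points $(\mathbf 1_m,0)$ and $(0,\mathbf 1_m)$ by $\xi^0$. Both points remain in $\mathcal B$. Their average with weights $\rho_1,\rho_2$ equals $\xi^0$ on $D$ and $\mathbb E[\tilde\xi]$ elsewhere. Exposure therefore implies

$$
\sum_{n\notin D}w_n\big(\mathbb E[\tilde\xi_n]-\tilde\xi_n\big)>\lambda\,\big|\{n\in D\mid\tilde\xi_n\ne\xi^0_n\}\big| . \tag{9}
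$$

This is impossible if $\lambda=0$. Otherwise, put $\rho=\min\{\rho_1,\rho_2\}$. By Hoeffding's inequality, the count on the right of (9) is at least $\rho|D|/2$, except with probability $e^{-\Omega(m)}$. The left side is a sum of at most $2m$ independent centered terms, each bounded by $\lambda$. So it is at most $\lambda\rho|D|/2$, except with probability $e^{-\Omega(m)}$. The constants do not depend on $w$, and the lower bound follows. ∎
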